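# Robust Max-Cut against Dishonest Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictions that give the side of each vertex correctly with probability exactly $\frac12+\varepsilon$ are known to raise the Goemans–Williamson ratio $\alpha$ for Max-Cut to $\alpha+\tilde\Omega(\varepsilon^4)$. Cohen-Addad, d'Orsi, Gupta, Lee and Panigrahi, who proved this, asked whether a gain survives when the accuracies are only known to be *at least* $\frac12+\varepsilon$, and whether the exponent can be lowered. We answer both questions. Our polynomial-time algorithm has ratio $\alpha+\Omega(\varepsilon^2/\log(1/\varepsilon))$ on all weighted graphs. It needs only pairwise independence, does not know $\varepsilon$, and lets an adversary choose every unreliable prediction. The main tool is a bounded odd score, borrowed from the study of GANs with dishonest discriminators. For independent predictions on high-degree graphs, the gain becomes $\Omega(\varepsilon)$, which is optimal under the Unique Games Conjecture if the predicted cut may be slightly suboptimal. For equal accuracies and 4-wise independence, we obtain $\tilde\Omega(\varepsilon^{4/3})$ on all graphs.

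## 1 Introduction

The algorithm of Goemans and Williamson [1] approximates Max-Cut within $\alpha\approx0.8786$, and under the Unique Games Conjecture (UGC) it is NP-hard to do better [2, 3]. Very weak side information changes this picture. Cohen-Addad et al. [4] showed that if each vertex comes with a label that agrees with a maximum cut with probability $\frac12+\varepsilon$, pairwise independently, then the ratio $\alpha+\tilde\Omega(\varepsilon^4)$ is achievable.

Their analysis needs the vertices to be about equally reliable, because it averages labels over neighborhoods. A real predictor may be nearly certain about some vertices and close to guessing on others. A reliable minority of a neighborhood can then outvote the rest, so better labels can make the average worse. The case of arbitrary accuracies $\frac12+\varepsilon_i$ with $\varepsilon_i\ge\varepsilon$ is left open in [4], as is the exponent of $\varepsilon$.

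Xu, Li and Jegelka [5] met a similar difficulty in generative adversarial networks. Their generator receives honest feedback with probability above one half, and perturbed feedback otherwise. They score the feedback with a bounded *odd* function, which places the optimal discriminator at the endpoints of its range. At an endpoint, a dishonest answer can cancel at most one honest answer, and the honest surplus remains.

We carry this argument to Max-Cut. The entries of a cut already lie at the endpoints of $[-1,1]$, so dishonesty can be controlled as in [5]. The new obstacle is that each vertex answers only once. We show that if we cannot beat $\alpha$ without predictions, then the predicted cut is nearly an eigenvector of a random walk whose steps are well spread. In that case we can smooth the *candidate cut* before scoring it. This averages out the noise and leaves the true cut near the endpoints.

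**Contributions.** (1) We obtain the ratio $\alpha+\Omega(\varepsilon^2/\log(1/\varepsilon))$ against every mostly honest predictor, which answers both questions (Theorem 7). (2) We obtain $\alpha+\Omega(\varepsilon)$ on high-degree graphs, with a matching hardness result (Theorem 8 and Lemma 1). (3) For equal accuracies we lower the exponent from $4$ to $4/3$ (Theorem 9). (4) Without predictions, our rounding gives $\alpha+\Omega(1/(d\log d))$ on graphs of maximum degree $d$ (Corollary 10).

**Further Related Work.** The bound of [4] is the best we know of for general graphs with noisy vertex labels. Ghoshal, Makarychev and Makarychev [6] also obtain near-optimal cuts on high-degree graphs from equally accurate labels. Other work treats dense instances [7] and predictions attached to edges [8].

For bounded degree, Feige, Karpinski and Langberg [9] combined triangle inequalities with local improvement. Hsieh and Kothari [10] sharpened the gain to $\Omega(1/(d^2\log d))$, which is the best earlier bound we know of. We use their plan and the arcsine expansion of [10], and replace their vertex flips by a gradient step. We also use a vertex-dependent form of outward rotation [11].

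Our noise model combines Massart noise [12] with a monotone adversary [13]. The tolerance of symmetric losses to label noise is well known in classification [14, 15], and the use of Grothendieck's inequality to control noise in a semidefinite program follows [16].

## 2 Failure of Averaging for a Simple Adversary

Consider a graph on $[n]$ with nonnegative weights, no loops and no isolated vertices. Normalize the weights to a symmetric probability distribution $\omega$ on ordered pairs, and write $\mathbb E_{ij}$ for the average under $\omega$. Let $\pi_i=\sum_j\omega_{ij}$ and $P_{ij}=\omega_{ij}/\pi_i$.

The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ are taken with respect to $\pi$, so $P$ is a self-adjoint contraction. A cut $x\in\{\pm1\}^n$ has value
$$\mathrm{val}(x)=\tfrac12\big(1-\langle x,Px\rangle\big),$$
and $\mathrm{OPT}$ is the largest value. We measure how concentrated the neighborhoods are by
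$$\ell_i=\sum_jP_{ij}^2,\qquad \ell=\sum_i\pi_i\ell_i\in[1/n,1].$$
In an unweighted graph, $1/\ell$ is the average degree. Logarithms are binary, and $c,C$ denote positive absolute constants.

Suppose first that the labels $Y_i\in\{\pm1\}$ are pairwise independent with $\mathbb EY_i=2\varepsilon x_i$. The averaging method of [4, 6] forms $\hat a=PY/(2\varepsilon)$ and minimizes $\langle b,\hat a\rangle+\|Pb-\hat a\|_1$ over $b\in[-1,1]^n$. The minimizer satisfies $\langle b,Pb\rangle\le\langle x,Px\rangle+2\|Px-\hat a\|_1$. Independent rounding therefore gives expected value at least
$$\mathrm{val}(x)-\sqrt\ell/(2\varepsilon).$$
Almost nothing is lost when the degrees are large, whether or not $x$ is optimal. Once some labels may be *more* accurate, no efficient algorithm is likely to keep this guarantee.

**Lemma 1.** *Fix $\varepsilon\in(0,\frac12]$ and $\ell_0>0$. Suppose a randomized polynomial-time algorithm achieves expected value at least $r\cdot\mathrm{val}(x)$ for every graph with $\ell\le\ell_0$, every cut $x$, and all independent labels with $\Pr[Y_i=x_i]\ge\frac12+\varepsilon$. Then Max-Cut has a randomized $r(1-4\varepsilon)$-approximation without predictions. Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it follows that $r\le\alpha+8\varepsilon$.*

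The adversary moves about a $2\varepsilon$ fraction of the vertices across a maximum cut and is perfectly honest about those vertices. This exactly cancels the weak signal on the others. So a gain of order $\varepsilon$ is the most we can hope for, and it has to come from a different argument.

## 3 Max-Cut with Dishonest Predictors

### 3.1 Dishonest Predictors

Fix an unknown *reference cut* $x$. In [4] it is a maximum cut. Our guarantees hold for every $x$.

**Definition 2 (Adversary).** Let $W_1,\dots,W_n\in\{\pm1\}$ be pairwise independent. If $W_i=1$, vertex $i$ is honest and $Y_i=x_i$. An *adversary* who sees the graph, $x$ and all of $W$ chooses the remaining labels $Y_i\in[-1,1]$. The algorithm receives the graph and $Y$, and then tosses its own coins.

**Definition 3 (Mostly Honest Predictor).** The predictor is *$\varepsilon$-mostly honest*, for $\varepsilon\in(0,\frac12]$, if $\Pr[W_i=1]\ge\frac12+\varepsilon$ for all $i$. It is *independent* if the $W_i$ are mutually independent.

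Labels with unequal accuracies are the special case $W_i=x_iY_i$.

### 3.2 Formulation with Odd Scores

Whatever the adversary does, $x_iY_i\ge W_i$. Put $N_i=W_i-\mathbb EW_i$. Since $x_i$ is an endpoint of $[-1,1]$, every $t$ in that interval satisfies
$$Y_i(x_i-t)\ \ge\ 2\varepsilon\,|x_i-t|+N_i\,|x_i-t|. \tag{3.1}$$
This is the cancellation of [5] in our setting. The adversary has disappeared, leaving an honest margin and centered noise.

To control the noise we smooth the candidate. Let $\rho\approx-0.6892$ be the point at which
$$\alpha=\min_{-1\le t<1}\frac{2\arccos t}{\pi(1-t)}$$
is attained, and define
$$Q=P/\rho,\qquad R(x)=\|Qx-x\|_2^2 .$$
We compare candidates $b$ through scores of the form $Y_i\,f((Qb)_i)$, where $f$ is odd and $f(1)=1$. When the residual $R(x)$ is small, $f((Qx)_i)$ is typically close to the endpoint $x_i$.

## 4 Robustness against Perturbed Predictions

This plan needs both $R(x)$ and $\ell$ to be small. The next lemma shows that otherwise the predictions are unnecessary.

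**Lemma 4.** *There is a randomized polynomial-time algorithm, using no predictions, whose output $y$ satisfies, for every cut $x$,*
$$\mathbb E\,\mathrm{val}(y)\ \ge\ \alpha\,\mathrm{val}(x)+c\left(R(x)+\frac{\ell}{\log(2/\ell)}\right).$$

For the remaining instances we give two ways of recovering $x$. Write $\mathrm{dist}(x,y)=\sum_i\pi_i\mathbf 1\{x_i\ne y_i\}$. The first uses the linear score, with a penalty that keeps $Qb$ near the cube.

**Framework 1:** Maximize $\langle Y,Qb\rangle-3\|Qb-b\|_1$ over $b\in[-1,1]^n$, and output $y=\mathrm{sign}(b)$.

**Theorem 5.** *For every $\varepsilon$-mostly honest predictor, Framework 1 satisfies*
$$\mathbb E\,\mathrm{dist}(x,y)\le\frac{3\big(\sqrt{R(x)}+\sqrt\ell\big)}{\varepsilon}.$$

The square root on $R(x)$ appears because a linear score has nonzero slope at $\pm1$. The odd function $f(z)=2z/(1+z^2)$ has its extremes there, so it is flat at both points. Moreover, $f(z)-f(z')$ is a positive multiple of $z(1+z'^2)-z'(1+z^2)$, which is quadratic in each argument. This leads to a game between two semidefinite programs.

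**Framework 2:** A strategy is the Gram matrix $X$ of unit vectors $v_0,\dots,v_n$. It determines
$$u_i=\sum_{j=1}^nQ_{ij}v_j,\qquad b_i=u_i\cdot v_0,\qquad q_i=1+|u_i|^2 .$$
A generator playing $X$ against a discriminator playing $X'$ receives
$$\Gamma(X,X')=\sum_i\pi_iY_i\,(b_iq_i'-b_i'q_i).$$
Find $X$ with $\Gamma(X,X')\ge-1/n$ for all $X'$, and output $y=\mathrm{sign}(b)$.

**Theorem 6.** *Framework 2 runs in polynomial time. For every independent $\varepsilon$-mostly honest predictor, it satisfies*
$$\mathbb E\,\mathrm{dist}(x,y)\le\frac{C\big(R(x)+\sqrt\ell\big)}{\varepsilon}.$$

*Proof of Theorems 5 and 6 (Sketch):* In both frameworks, the computed solution does essentially as well as $x$. As in (3.1), comparing the two yields an honest margin of at least $2\varepsilon\,\mathrm{dist}(x,y)$. This margin must be paid for by the distance of $Qx$ from the endpoints and by the noise. The noise is tested only against smoothed vectors, so its expected contribution is $O(\sqrt\ell)$. Appendix A contains complete proofs of all statements. ∎

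## 5 Approximation Results: Robustness

Our algorithm returns the best of four cuts: a uniformly random cut, and the outputs of Lemma 4, Framework 1 and Framework 2. None of these uses $\varepsilon$.

**Theorem 7.** *For every weighted graph, every reference cut $x$ and every $\varepsilon$-mostly honest predictor, the algorithm's cut $y$ satisfies*
$$\mathbb E\,\mathrm{val}(y)\ \ge\ \alpha\,\mathrm{val}(x)+\frac{c\,\varepsilon^2}{\log(1/\varepsilon)}.$$
*If $x$ is a maximum cut, the approximation ratio is therefore $\alpha+\Omega(\varepsilon^2/\log(1/\varepsilon))$.*

The assumptions are weaker than those of [4], and the gain is larger. On high-degree graphs, the second framework gives more.

**Theorem 8.** *There is a constant $c_0>0$ such that, if $\ell\le c_0\varepsilon^2$ and the predictor is independent and $\varepsilon$-mostly honest, then*
$$\mathbb E\,\mathrm{val}(y)\ge\alpha\,\mathrm{val}(x)+c\,\varepsilon .$$

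Under the assumptions of Lemma 1, the best ratio against an arbitrary reference cut on these graphs is thus $\alpha+\Theta(\varepsilon)$.

## 6 Approximation Results: Extensions

When the accuracies are equal, neighborhood averages are useful even when they are too noisy to recover $x$. We use them to push the semidefinite solution away from the configuration on which hyperplane rounding is tight.

**Theorem 9.** *Suppose $Y_1,\dots,Y_n\in\{\pm1\}$ are 4-wise independent and $\Pr[Y_i=x_i]=\frac12+\varepsilon$ for all $i$. Given $\varepsilon$, a randomized polynomial-time algorithm achieves*
$$\mathbb E\,\mathrm{val}(y)\ \ge\ \alpha\,\mathrm{val}(x)+\frac{c\,\varepsilon^{4/3}}{\log(1/\varepsilon)}.$$

Lemma 4 also has a consequence without predictions. If each vertex has at most $d$ neighbors, then $\ell\ge1/d$. Taking $x$ to be a maximum cut gives the following.

**Corollary 10.** *On weighted graphs of maximum degree $d\ge2$, Max-Cut has a randomized polynomial-time approximation with ratio $\alpha+\Omega(1/(d\log d))$.*

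## 7 Conclusion

An honest majority at each vertex is enough to beat the Goemans–Williamson ratio, however unevenly the reliability is spread. We have not determined the best exponent on general graphs, where Theorem 7 and Lemma 1 place it between $1$ and $2$. Also, Lemma 1 uses reference cuts that are only close to optimal, so it does not limit the gain when the reference is promised to be exactly optimal.

## References

[1] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[2] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[3] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

[4] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*, 2024.

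[5] Z. Xu, C. Li and S. Jegelka. Robust GANs against dishonest adversaries. arXiv:1802.09700, 2018.

[6] S. Ghoshal, K. Makarychev and Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.

[7] E. Bampis, B. Escoffier and M. Xefteris. Parsimonious learning-augmented approximations for dense instances of NP-hard problems. *ICML*, 2024.

[8] A. Aamand, J. Chen, S. Gollapudi, S. Silwal and H. Wu. Improved approximations for hard graph problems using predictions. *ICML*, 2025.

[9] U. Feige, M. Karpinski and M. Langberg. Improved approximation of Max-Cut on graphs of bounded degree. *J. Algorithms*, 2002.

[10] J.-T. Hsieh and P. Kothari. Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm. *ICALP*, 2023.

[11] U. Zwick. Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems. *STOC*, 1999.

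[12] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

[13] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.*, 2001.

[14] A. Ghosh, N. Manwani and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 2015.

[15] N. Charoenphakdee, J. Lee and M. Sugiyama. On symmetric losses for learning from corrupted labels. *ICML*, 2019.

[16] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.

[17] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

# Supplementary Material

## A Proofs

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. For such an $X$, put $\mathrm{sdp}(X)=\mathbb E_{ij}(1-X_{ij})/2$. Hyperplane rounding outputs $\mathrm{sign}(g)$ with $g\sim\mathcal N(0,X)$, and cuts the edge $ij$ with probability $\arccos(X_{ij})/\pi$ [1].

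The programs in Sections A.2 and A.6 are solved to additive accuracy $\zeta$, a sufficiently small constant times $n^{-2}$. As usual, Gaussian samples and the normal density $\varphi$ and distribution function $\Phi$ are computed to polynomially many bits.

### A.1 Proof of Lemma 1

Given any graph, replace each vertex by $t=\lceil1/\ell_0\rceil$ twins, and join each twin of $i$ to each twin of $j$ with weight $\omega_{ij}/t^2$. This divides $\ell$ by $t$ and does not decrease $\mathrm{OPT}$. Choosing one random twin per vertex turns a cut of the new graph into a cut of the old one with the same expected value. So we may assume $\ell\le\ell_0$.

Let $x^\circ$ be a maximum cut. Obtain $x$ by flipping each coordinate independently with probability $p=2\varepsilon/(1+2\varepsilon)$. Then
$$\mathbb E\,\mathrm{val}(x)\ge(1-2p)\mathrm{OPT}\ge(1-4\varepsilon)\mathrm{OPT}.$$
Given $x$, draw independent labels in $\{\pm1\}$ that equal $x_i$ with probability $1$ on flipped vertices and $\frac12+\varepsilon$ on the others. For each $x$, these labels satisfy the hypothesis.

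Unconditionally, the labels are independent and $\Pr[Y_i=x_i^\circ]=(1-p)(\frac12+\varepsilon)=\frac12$. Running the algorithm on uniformly random labels thus gives expected value at least $r(1-4\varepsilon)\mathrm{OPT}$.

Under UGC, every constant ratio above $\alpha$ is NP-hard [2, 3]. For $\varepsilon\le\frac18$ this gives $r\le\alpha/(1-4\varepsilon)\le\alpha+8\varepsilon$. For larger $\varepsilon$ the claim follows from $r\le1$. ∎

### A.2 Proof of Lemma 4

Define the *defect* of a correlation matrix by
$$s_i=\sum_jP_{ij}|X_{ij}-\rho|,\qquad D(X)=\|s\|_2^2 .$$
We need two rounding procedures. The first profits from a large defect.

**Lemma 11.** *Every correlation matrix $X$ can be rounded in polynomial time to a cut of expected value at least $\alpha\,\mathrm{sdp}(X)+c_1D(X)$, where $c_1=1/16000$.*

*Proof.* Let
$$A=\mathbb E_{ij}\big[(X_{ij}-\rho)^2\mathbf 1\{X_{ij}\le0\}\big],\qquad p_i=\sum_jP_{ij}\mathbf 1\{X_{ij}>0\}.$$
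Positive entries contribute at most $2p_i$ to $s_i$. By Cauchy–Schwarz, $D(X)\le5(A+\|p\|_2^2)$.

The function $S(t)=\arccos(t)/\pi-\alpha(1-t)/2$ is nonnegative, and $S(\rho)=S'(\rho)=0$. On $(-1,0]$ we have $S''(t)\ge|t|/\pi$. Hence, for $t\in[-1,0]$,
$$S(t)=(t-\rho)^2\int_0^1(1-u)\,S''\big((1-u)\rho+ut\big)\,du\ \ge\ \frac{|\rho|}{3\pi}(t-\rho)^2\ \ge\ \frac{(t-\rho)^2}{14}.$$
Hyperplane rounding of $X$ therefore achieves $\alpha\,\mathrm{sdp}(X)+A/14$.

Next put $\eta=1/1600$ and $\gamma_i=1-\eta p_i^2$. The matrix $X'$ with unit diagonal and off-diagonal entries $\gamma_i\gamma_jX_{ij}$ is a correlation matrix. Consider an edge, and write $t=X_{ij}$.

If $t>0$, then $X'_{ij}\le\min(t,\gamma_i)$. We have $\arccos(t)/\pi\ge(1-t)/2$ and $\arccos\gamma_i\ge\sqrt{2\eta}\,p_i$. So
$$\frac{\arccos X'_{ij}}{\pi}\ge\alpha\frac{\arccos t}\pi+(1-\alpha)\frac{\arccos\gamma_i}\pi\ge\alpha\frac{1-t}2+\frac{\sqrt\eta}{20}\,p_i .$$
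If $t\le0$, then $X'_{ij}\le t+\eta(p_i^2+p_j^2)$, and $S\ge0$ gives
$$\frac{\arccos X'_{ij}}{\pi}\ge\alpha\frac{1-t}2-\frac\eta2(p_i^2+p_j^2).$$
Averaging over edges, hyperplane rounding of $X'$ exceeds $\alpha\,\mathrm{sdp}(X)$ by at least $(\sqrt\eta/20-\eta)\|p\|_2^2=\|p\|_2^2/1600$. Choose between the two roundings with a fair coin. ∎

The second procedure profits from concentrated neighborhoods.

**Lemma 12.** *Suppose the correlation matrix $X$ satisfies $X_{ij}+X_{il}+X_{jl}\ge-1$ for all distinct $i,j,l$. Then it can be rounded in polynomial time to a cut of expected value at least*
$$\alpha\,\mathrm{sdp}(X)+\frac{c\,\ell}{\log(2/\ell)}-72D(X).$$

*Proof.* Call an edge *good* if $X_{ij}\in[-0.9,-0.5]$. Let $J_i$ be the set of good neighbors of $i$, and let $e_i=\sum_{j\notin J_i}P_{ij}$. Any other edge has $|X_{ij}-\rho|\ge1/6$, so $\|e\|_2^2\le36D(X)$.

*Step 1: a gradient step.* For standard normals $\xi,\xi'$ with correlation $t$, let
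$$\Psi_t(a,b)=\Pr[\mathrm{sign}(a+\xi)\ne\mathrm{sign}(b+\xi')].$$
This function is symmetric and 1-Lipschitz in each argument. For $|t|<1$, set $w=(b-ta)/\sqrt{1-t^2}$ and $\phi=\varphi(a)\varphi(w)/\sqrt{1-t^2}$. Then
$$\partial_a\Psi_t=\varphi(a)(1-2\Phi(w)),\qquad \partial_{aa}\Psi_t=-a\varphi(a)(1-2\Phi(w))+2t\phi,\qquad \partial_{ab}\Psi_t=-2\phi .$$
For $|t|\le0.9$ we have $\phi\le0.37$ and $|a\varphi(a)|\le0.25$, so the Hessian has norm at most $2$.

Let $k=\lceil\log(2/\ell)\rceil$. Draw independent $g,\xi\sim\mathcal N(0,X)$, put $a=\sqrt k\,g$, and define
$$G_i=\sum_{j\in J_i}P_{ij}\,\partial_a\Psi_{X_{ij}}(a_i,a_j),\qquad h=G/3,\qquad y_i=\mathrm{sign}(a_i+h_i+\xi_i).$$
The shift $h$ depends only on $g$. Use Taylor's theorem on good edges and the Lipschitz bound on the others:
$$\begin{aligned}\mathbb E[\mathrm{val}(y)\mid g]&\ge\mathbb E_{ij}\Psi_{X_{ij}}(a_i,a_j)+2\langle h,G\rangle-2\|h\|_2^2-2\langle e,|h|\rangle\\&\ge\mathbb E_{ij}\Psi_{X_{ij}}(a_i,a_j)+\tfrac13\|G\|_2^2-\|e\|_2^2 .\end{aligned}$$
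Since $a+\xi\sim\mathcal N(0,(k+1)X)$, the first term averages to the value of hyperplane rounding. Therefore
$$\mathbb E\,\mathrm{val}(y)\ge\alpha\,\mathrm{sdp}(X)+\tfrac13\mathbb E\|G\|_2^2-\|e\|_2^2. \tag{A.1}$$

*Step 2: the gradient is large.* Fix $i$. The variables
$$\hat g_j=\frac{g_j-X_{ij}g_i}{\sqrt{1-X_{ij}^2}},\qquad j\in J_i,$$
are standard normals, jointly independent of $g_i$. Let $\hat X$ be their correlation matrix. For $j\ne l$, the triangle inequality gives $X_{jl}-X_{ij}X_{il}\ge-(1+X_{ij})(1+X_{il})$. Hence
$$\hat X_{jl}\ge-\sqrt{\frac{(1+X_{ij})(1+X_{il})}{(1-X_{ij})(1-X_{il})}}\ge-\frac13. \tag{A.2}$$

By the formula for $\partial_a\Psi_t$,
$$G_i=\varphi(\sqrt k\,g_i)\sum_{j\in J_i}P_{ij}\big(1-2\Phi(\sqrt k\,\hat g_j)\big).$$
The two factors are independent, and the first has second moment $1/(2\pi\sqrt{1+2k})$. For the second, note that $2\Phi(u)-1=\mathbb E\,\mathrm{sign}(u+\nu)$ for a fresh standard normal $\nu$. The arcsine law for Gaussian signs then gives
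$$\mathbb EG_i^2=\frac1{\pi^2\sqrt{1+2k}}\sum_{j,l\in J_i}P_{ij}P_{il}\arcsin\!\Big(\frac k{k+1}\hat X_{jl}\Big).$$

Expand $\arcsin z=\sum_{m\text{ odd}}\beta_mz^m$. Here $\beta_{2r+1}=\binom{2r}r4^{-r}/(2r+1)$, so $\beta_m\ge\frac12m^{-3/2}$. Each sum
$$S_m=\sum_{j,l\in J_i}P_{ij}P_{il}\,(\hat X_{jl})^m$$
is nonnegative by the Schur product theorem. Its diagonal terms total at least $\ell_i-e_i^2$. For odd $m\ge k$, (A.2) shows that its other terms total at least $-3^{-k}\ge-\ell/2$.

Keep only the odd $m\in[k,3k]$. There are at least $k$ of them, and each has $(k/(k+1))^m\ge\exp(-3)$. We obtain
$$\mathbb EG_i^2\ge\frac ck\Big(\ell_i-e_i^2-\frac\ell2\Big)$$
for some constant $c\le1$. Average over $i$ and substitute into (A.1). The lemma follows from $k\le2\log(2/\ell)$ and $\|e\|_2^2\le36D(X)$. ∎

*Proof of Lemma 4.* We produce one cut for each of the two terms.

*The residual term.* Let $\mathrm{SDP}$ be the maximum of $\mathrm{sdp}(X)$ over all correlation matrices. The identity matrix is strictly feasible. By strong duality there is $\lambda\in\mathbb R^n$ such that $M=P-\mathrm{diag}(\lambda)$ is positive semidefinite on $L^2(\pi)$ and $\sum_i\pi_i\lambda_i=1-2\,\mathrm{SDP}$. For unit vectors $v_i$ with Gram matrix $X$,
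$$\sum_i\pi_i\,v_i\cdot(Mv)_i=2\big(\mathrm{SDP}-\mathrm{sdp}(X)\big).$$
At an exact optimum this forces $Mv=0$, so $\lambda_i=\sum_jP_{ij}X_{ij}\in[-1,1]$. Thus $0\preceq M\preceq2I$ and $M^2\preceq2M$. It follows that every family of unit vectors satisfies
$$\sum_i\pi_i|(Mv)_i|^2\le4\big(\mathrm{SDP}-\mathrm{sdp}(X)\big). \tag{A.3}$$

Now compute $X$ with $\mathrm{sdp}(X)\ge\mathrm{SDP}-\zeta$. Since $v_i\cdot(Mv)_i=\sum_jP_{ij}X_{ij}-\lambda_i$, we have $|\lambda_i-\rho|\le s_i+|(Mv)_i|$. Apply (A.3) to $X$ and also to the one-dimensional vectors $x_i$:
$$\|Px-\rho x\|_2\le\|Mx\|_2+\|\lambda-\rho\|_2\le2\sqrt{\mathrm{SDP}-\mathrm{val}(x)}+\sqrt{D(X)}+2\sqrt\zeta .$$
Squaring and dividing by $\rho^2$ gives
$$R(x)\le19\big(\mathrm{SDP}-\mathrm{val}(x)+D(X)+\zeta\big).$$
Lemma 11 therefore yields a cut of expected value at least
$$\alpha\,\mathrm{SDP}-\zeta+c_1D(X)\ \ge\ \alpha\,\mathrm{val}(x)+\frac{c_1}{19}R(x)-2\zeta .$$

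*The neighborhood term.* Solve the relaxation again with the triangle inequalities of Lemma 12, which all cuts satisfy. Round the solution by Lemma 12 with probability $c_1/(72+c_1)$, and by Lemma 11 otherwise. The defect terms cancel, leaving expected value at least
$$\alpha\,\mathrm{OPT}+\frac{c\,\ell}{\log(2/\ell)}-\zeta .$$

Return the better of the two cuts. Since $\ell/\log(2/\ell)\ge n^{-2}$, the errors $\zeta$ are absorbed. ∎

### A.3 Proof of Theorem 5

Framework 1 is a linear program. Let $b$ be its solution, and put $d=x-b$, $r_b=\|Qb-b\|_1$ and $r_x=\|Qx-x\|_1$. Optimality gives
$$\langle Y,Qd\rangle\le3r_x-3r_b. \tag{A.4}$$

Write $x_iY_i=N_i+m_i$, where
$$m_i=(x_iY_i-W_i)+\mathbb EW_i\in[2\varepsilon,3].$$
Because $b$ lies in the cube, $x_id_i=|d_i|\le2$. With products of vectors taken entrywise,
$$\begin{aligned}\langle Y,Qd\rangle&=\langle xm,d\rangle+\langle xm,Qd-d\rangle+\langle Q(xN),d\rangle\\&\ge2\varepsilon\|d\|_1-3(r_x+r_b)-2\|Q(xN)\|_1 .\end{aligned}$$
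Together with (A.4), this gives $\varepsilon\|d\|_1\le3r_x+\|Q(xN)\|_1$ for every choice of the adversary.

The $N_i$ are centered and pairwise independent, with variance at most $1$. Hence $\mathbb E\|Q(xN)\|_2^2\le\ell/\rho^2$, and so $\mathbb E\|Q(xN)\|_1\le1.5\sqrt\ell$. Finally, $r_x\le\sqrt{R(x)}$ and $\mathrm{dist}(x,y)\le\|d\|_1$. ∎

### A.4 Proof of Theorem 6

We use two standard inequalities.

- *Grothendieck's inequality* (see [16]). For a real matrix $B$ and unit vectors $v_j$,
$$\Big|\sum_{j,l}B_{jl}\,v_j\cdot v_l\Big|\le2\max_{s_j,t_l\in\{\pm1\}}\sum_{j,l}B_{jl}s_jt_l.$$
- *Contraction* [18, Theorem 4.12]. Let $\sigma_i$ be independent uniform signs, let $T\subset\mathbb R^n$ be bounded, and let each $\psi_i$ be $L$-Lipschitz with $\psi_i(0)=0$. Then
$$\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_i\psi_i(t_i)\Big|\le2L\,\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.$$

*Step 1: solving the game.* The payoff is affine in each Gram matrix and satisfies $\Gamma(X,X')=-\Gamma(X',X)$. The strategy set is compact and convex, so the minimax theorem shows that the value is $0$.

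The concave function $X\mapsto\min_{X'}\Gamma(X,X')$ can be evaluated by semidefinite programming. In off-diagonal coordinates, the strategy set is bounded and contains a ball of radius $1/(n+1)$. The ellipsoid method [17] therefore finds the required $X$ in polynomial time.

*Step 2: playing against the truth.* Let $X'$ be the strategy $v_i'=x_iv_0'$. Then $b'=Qx$ and $q_i'=1+(Qx)_i^2$. Define
$$\delta_i=|u_i-x_iv_0|^2=q_i-2x_ib_i,\qquad \delta_i'=((Qx)_i-x_i)^2=q_i'-2x_ib_i' .$$
These satisfy
$$2x_i(b_iq_i'-b_i'q_i)=q_i\delta_i'-q_i'\delta_i .$$
We have $1\le q_i,q_i'\le4$ and $W_i\le x_iY_i\le1$. Hence
$$-\frac2n\le2\Gamma(X,X')\le4R(x)-\sum_i\pi_iW_iq_i'\delta_i .$$
If $y_i\ne x_i$, then $x_ib_i\le0$ and $\delta_i\ge1$. It follows that
$$2\varepsilon\,\mathrm{dist}(x,y)\le4R(x)+\frac2n+\Xi,\qquad \Xi=\sup_X\Big|\sum_i\pi_iN_iq_i'\,\delta_i(X)\Big| . \tag{A.5}$$
The variable $\Xi$ does not depend on the adversary.

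*Step 3: the noise.* For $a\in[-1,1]^{n+1}$, indexed from $0$, let
$$H_i(a)=\sum_{j\ge1}Q_{ij}a_j-x_ia_0 .$$
Then $|H_i(a)|\le2.5$. Also $\delta_i=|H_i(v)|^2$, where the same linear form is applied to the vectors $v_j$. Grothendieck's inequality and the identity $H_i(s)H_i(t)=H_i(\frac{s+t}2)^2-H_i(\frac{s-t}2)^2$ give
$$\Xi\le4\sup_a\Big|\sum_i\pi_iN_iq_i'H_i(a)^2\Big| .$$

Symmetrize with an independent copy of $N$. The two copies differ by at most $2$ in each coordinate, so replacing $N_i$ by $\sigma_i$ costs a factor $2$ in expectation. Then apply contraction with $t_i=\pi_iH_i(a)$ and $\psi_i(t)=q_i't^2/\pi_i$, which is 20-Lipschitz on $|t|\le2.5\pi_i$. This gives
$$\mathbb E\,\Xi\le320\,\mathbb E\sup_a\Big|\sum_i\pi_i\sigma_iH_i(a)\Big|=320\,\mathbb E\big[\|Q\sigma\|_1+|\langle\sigma,x\rangle|\big].$$
As in Section A.3, $\mathbb E\|Q\sigma\|_1\le1.5\sqrt\ell$. By Jensen's inequality,
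$$\mathbb E\langle\sigma,x\rangle^2=\sum_j\pi_j^2=\sum_j\Big(\sum_i\pi_iP_{ij}\Big)^2\le\ell .$$
So $\mathbb E\,\Xi\le800\sqrt\ell$. Since $1/n\le\sqrt\ell$, the theorem follows from (A.5). ∎

### A.5 Proof of Theorems 7 and 8

Suppose one of the frameworks returns a cut $y'$ with $\mathbb E\,\mathrm{dist}(x,y')\le0.02$. Since $\mathrm{val}(y')\ge\mathrm{val}(x)-2\,\mathrm{dist}(x,y')$, the better of $y'$ and a random cut has expected value at least
$$\alpha\big(\mathrm{val}(x)-0.04\big)+\frac{1-\alpha}2\ \ge\ \alpha\,\mathrm{val}(x)+0.02 .$$
This is enough for either theorem.

For Theorem 7, let $\tau=(\varepsilon/300)^2$. If $R(x)\le\tau$ and $\ell\le\tau$, Theorem 5 gives expected distance at most $0.02$. Otherwise, because $u/\log(2/u)$ is increasing and at most $u$ on $(0,1]$, Lemma 4 gives a gain of at least
$$c\,\tau/\log(2/\tau)=\Omega\big(\varepsilon^2/\log(1/\varepsilon)\big).$$

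For Theorem 8, let $C$ be the constant of Theorem 6 and take $c_0=(100C)^{-2}$. If $R(x)\le\varepsilon/(100C)$, Theorem 6 gives expected distance at most $0.02$. Otherwise Lemma 4 gives a gain of $\Omega(\varepsilon)$. ∎

### A.6 Proof of Theorem 9

Put $\Lambda=\varepsilon^{4/3}$ and $\beta=0.01$. The algorithm returns the better of the cut from Lemma 4 and the cut constructed below. If $R(x)\ge\beta^2$ or $\ell\ge\beta\Lambda$, the first cut suffices. Assume neither holds.

Let $U=\{i:\ell_i\le\Lambda\}$. By Markov's inequality, its complement has $\pi$-measure at most $\beta$. Put $Z=PY$ and $B_{ij}=\sum_lP_{il}P_{jl}$, so that $0\le B_{ij}\le(\ell_i+\ell_j)/2$. Define
$$\theta_{ij}=\mathbf 1\{i,j\in U\}\,(Z_iZ_j-B_{ij}),\qquad T(X)=\mathbb E_{ij}\big[\theta_{ij}(X_{ij}-\rho)\big].$$
For a parameter $\kappa>0$ chosen below, maximize $\alpha\,\mathrm{sdp}(X)+\kappa T(X)$ over correlation matrices, and round by Lemma 11.

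*The reference cut earns a bonus.* Let $a=Px$. By pairwise independence,
$$\mathbb E\,\theta_{ij}=4\varepsilon^2\,\mathbf 1\{i,j\in U\}\,(a_ia_j-B_{ij}).$$
We compare the last two factors with $\rho^2x_ix_j$, using three bounds:

- The edges with an endpoint outside $U$ have mass at most $2\beta$.
- $\mathbb E_{ij}B_{ij}\le\ell\le\beta$.
- $\mathbb E_{ij}|a_ia_j-\rho^2x_ix_j|\le2\|a-\rho x\|_1\le2\beta$.

Since $x_ix_j(x_ix_j-\rho)\ge1-|\rho|$ and $|x_ix_j-\rho|\le2$, we get
$$\mathbb E\,T(xx^\top)\ge4\varepsilon^2\big(\rho^2(1-|\rho|)-10\beta\big)\ge\varepsilon^2/6. \tag{A.6}$$

*A bonus forces a defect.* Let $\vartheta_i=\mathbf 1\{i\in U\}(Z_i^2+\ell_i)/2$. Then $|\theta_{ij}|\le\vartheta_i+\vartheta_j$, so every correlation matrix satisfies
$$\kappa T(X)\le2\kappa\langle\vartheta,s\rangle\le c_1D(X)+\frac{\kappa^2}{c_1}\|\vartheta\|_2^2. \tag{A.7}$$
We have $|\mathbb EZ_i|\le2\varepsilon$, and 4-wise independence gives $\mathbb E(Z_i-\mathbb EZ_i)^4\le7\ell_i^2$. Since $\varepsilon^2\le\Lambda$, it follows that $\mathbb E\|\vartheta\|_2^2/c_1\le C\Lambda^2$.

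*Conclusion.* Let $X$ be the computed solution. Apply Lemma 11 and (A.7), and then the feasibility of $xx^\top$ and (A.6):
$$\begin{aligned}\mathbb E\,\mathrm{val}(y)&\ge\mathbb E\big[\alpha\,\mathrm{sdp}(X)+\kappa T(X)\big]-C\kappa^2\Lambda^2\\&\ge\alpha\,\mathrm{val}(x)+\frac{\kappa\varepsilon^2}6-C\kappa^2\Lambda^2-\zeta .\end{aligned}$$
With $\kappa=\varepsilon^2/(12C\Lambda^2)$, the gain is $\varepsilon^{4/3}/(144C)-\zeta$. In the present case $\varepsilon^{4/3}>\ell\ge1/n$, so $\zeta$ is absorbed. ∎
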